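\documentclass[reqno]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Nash equilibrium with locally non-constant payoff functions]{The formats in which Nash equilibrium exists constructively in a finite strategic game with locally non-constant payoff functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We decide van Dalen's conjecture on locally non-constant functions for Nash's map of a finite strategic game, in each format $m_1\times\dots\times m_n$. For this map local non-constancy means that the game is completely mixed. Among the formats which admit such games, the conjecture is provable in Bishop's constructive mathematics for two players, for three players one of whom has two strategies, and for $5\times3\times3$ and $4\times2\times2\times2$. In each of the others it is equivalent to LLPO. The reason is a classical dichotomy. In the listed formats a completely mixed game has finitely many equilibria. In each of the others we construct a completely mixed game whose equilibria form a circle, none of them being essential.
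\end{abstract}

\maketitle

\section{Introduction}
In Bishop's constructive mathematics Brouwer's fixed point theorem is equivalent to the non-constructive principle LLPO, which says that $t\leq0$ or $t\geq0$ for every real number $t$ \cite{hen}. Sperner's lemma yields only approximate fixed points. Van Dalen \cite{da} conjectured that a uniformly continuous function from a simplex to itself has an exact fixed point if it is \emph{locally non-constant}, that is, if it moves every boundary point and some point of every open set\footnote{For arbitrary functions the examples of Orevkov \cite{ore} and Baigger \cite{bai}, which move every computable point of a square, stand in the way. See also \cite{kaw}. They say nothing about games. The computable real numbers form a real closed field, so a finite game with computable payoffs has a computable equilibrium.}. Tanaka \cite{ta} took this conjecture as the starting point for a constructive treatment of Nash equilibrium in games with $n$ players and $m$ pure strategies each. He uses a form of local non-constancy of Nash's map to obtain a Sperner labeling. To reach an exact equilibrium he assumes \emph{sequential} local non-constancy, which makes the equilibria isolated.

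We determine when van Dalen's original condition can replace the sequential one. In the setting of \cite{ta} it can if $n=2$ or $(n,m)=(3,2)$. For every other pair with $n,m\geq2$ the resulting statement is equivalent to LLPO. More generally, let the players have $m_1\geq\dots\geq m_n\geq2$ pure strategies. The condition can be satisfied only if $m_1-1\leq\sum_{i>1}(m_i-1)$. Among these formats it constructively gives an equilibrium in
\[m_1\times m_2,\qquad m_1\times m_2\times2,\qquad 5\times3\times3,\qquad 4\times2\times2\times2,\]
and in each of the remaining ones the existence statement is equivalent to LLPO (Theorem \ref{t3}). The answer is not monotone in the format. For instance, $3\times3\times3$, $4\times3\times3$ and $3\times2\times2\times2$ are on the non-constructive side.

The non-constructivity of equilibria in unrestricted games is studied in \cite{bri}, \cite{pau} and \cite{cp}. It already appears for one player who is nearly indifferent between two pure strategies. Van Dalen's condition excludes such examples, because it says that the game is \emph{completely mixed}: every equilibrium gives positive probability to every pure strategy. These games go back to Kaplansky \cite{kap}. Their equilibrium is unique for two players \cite{rag}. Chin, Parthasarathy and Raghavan \cite{cpr} proved the above inequality and uniqueness in the format $2\times2\times2$, and showed that uniqueness can fail for three players. Bubelis \cite{bub} constructed a completely mixed game with a one-dimensional manifold of equilibria. Later work, such as \cite{dat}, \cite{aps} and \cite{pah}, describes the completely mixed equilibria of games which may also have equilibria on the boundary. We go beyond these results by finding all formats in which a completely mixed game can have infinitely many equilibria (Theorems \ref{t1} and \ref{t2}). In each of them we also make every equilibrium unstable under perturbation of the payoffs, and this is what yields LLPO.

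Section \ref{s2} contains two preliminary lemmas, and Section \ref{s3} the classification and the examples. In these sections we reason classically. In Section \ref{s4} we derive the consequences for Bishop's constructive mathematics \cite{bb}, with dependent choice as usual. The existence theorem of \cite{ta} is not used.

\section{Real algebraic sets and formats}\label{s2}

Call a compact, relatively open subset of a real algebraic set $Z\subset\R^N$ an \emph{island} of $Z$. An island is a union of connected components of $Z$, so it is semialgebraic. Its intersection with an algebraic set is again an island. We use Sullivan's theorem that the link of a point in a real algebraic set has even Euler characteristic (\cite{sul}, see also \cite{bcr}). In particular, a one-dimensional island has an even number of half-branches at each point.

\begin{lem}\label{island}
Let $X$ be an island of $Z$.
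\begin{enumerate}
\item An affine subspace which is contained in $Z$ and meets $X$ is a point.
\item Suppose that a linear function $\ell$ has finite fibers on $X$, and that all but finitely many of them have at most one point. Then $X$ is finite.
\end{enumerate}
\end{lem}
\begin{proof}
The subspace in (1) is connected, so it lies in the compact set $X$.

In (2) we have $\dim X\leq1$. If $X$ is infinite, remove its isolated points and let $p$ maximize $\ell$ on the rest. There are at least two half-branches at $p$. Along each of them $\ell$ is non-constant, so it takes every value slightly below $\ell(p)$. Hence infinitely many fibers have at least two points, a contradiction.
\end{proof}

A \emph{format} is a list $m_1\times\dots\times m_n$ with $n\geq2$ and $m_1\geq\dots\geq m_n\geq2$. Its \emph{type} is $d=(d_1,\dots,d_n)$, where $d_i=m_i-1$.

\begin{defn}
A vector of non-negative integers is \emph{balanced} if no entry exceeds the sum of the others. A format is balanced if its type is. A balanced format is \emph{exceptional} if $n=2$, or $n=3$ and $d_3=1$, or $d$ is $(4,2,2)$ or $(3,1,1,1)$.
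\end{defn}

\begin{lem}\label{formats}
The type of a balanced format which is not exceptional is obtained from one of
\begin{gather*}
(1,1,1,1),\quad(2,2,2),\quad(3,2,2),\quad(5,3,2),\\
(4,2,1,1),\quad(4,1,1,1,1),\quad(2,1,1,1),\quad(1,1,1,1,1)
\end{gather*}
by appending zeros and then repeatedly adding $1$ to two or to three distinct entries.
\end{lem}
\begin{proof}
The proof is given in Appendix \ref{a1}.
\end{proof}

\section{Nash equilibrium in completely mixed game}\label{s3}

Identify the pure strategies of player $i$ with the vertices of a $d_i$-dimensional simplex $P_i\subset\R^{d_i}$, and the mixed strategies with the points $p_i\in P_i$. Let $P=\prod_iP_i$, and let $P^\circ$ be its interior. Up to a term independent of $p_i$, the expected payoff of player $i$ is
\[\pi_i(p)=\ip{p_i}{f_i(p)},\]
where $f_i$ is independent of $p_i$ and affine in each $p_j$, $j\neq i$. We call $f=(f_1,\dots,f_n)$ the \emph{field} of the game, and write $f^u$ for the component which belongs to a coordinate $u$. Conversely, any $f$ with these two properties and any simplices define a game.

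A profile $p$ is a Nash equilibrium if each $p_i$ maximizes $\ip{\cdot}{f_i(p)}$ on $P_i$. Denote the set of equilibria by $E$. The game is completely mixed if $E\subset P^\circ$. We often use the following fact. If $u$ maximizes $\ip{\cdot}{g}$ on a simplex and $c$ is an interior point, then
\begin{equation}\label{star}
\ip{u-c}{g}\geq0,\ \text{with equality only if}\ g=0.
\end{equation}
Thus an equilibrium in $P^\circ$ is a zero of $f$. Every zero of $f$ in $P$ is an equilibrium.

\begin{lem}\label{basic}
A completely mixed game has the following properties.
\begin{enumerate}
\item $E$ is an island of $\{f=0\}$, and $\deg(f,P^\circ,0)=\pm1$.
\item The format is balanced \cite{cpr}.
\item If $\lambda:P\to\R^{d_1}$ is continuous and $\ip{\lambda}{f_1}\equiv0$, then $\lambda$ has a zero in $E$.
\end{enumerate}
\end{lem}
\begin{proof}
We have $E=\{f=0\}\cap P=\{f=0\}\cap P^\circ$, so $E$ is an island. Let $T(p)$ be the point of $P$ nearest to $p+f(p)$. The fixed points of $T$ are the equilibria. None lies on the boundary, so $p-T(p)$ has degree $1$ on $P^\circ$. Near $E$ this map equals $-f$, which proves (1).

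Fix $p_2,\dots,p_n$ at an equilibrium. The equations $f=0$ impose $d_2+\dots+d_n$ affine conditions on $p_1$, and by Lemma \ref{island}(1) they determine it. This proves (2).

For (3), replace $f_1$ by $f_1+\varepsilon\lambda$. By (1) the new map has a zero in $P$ for all small $\varepsilon>0$. At this zero $\varepsilon|\lambda|^2=0$. As $\varepsilon\to0$ these zeros accumulate at a point of $E$.
\end{proof}

The next lemma is our means of excluding equilibria from the boundary. Split the coordinates of each player into two levels, $p_i=(v_i,w_i)$, and accordingly $f_i=(f_i',f_i'')$. Either level may be empty. Let $A_i$ and $B_i$ be simplices in the spaces of $v_i$ and $w_i$, with $0$ in their interiors. Let $\theta_i$ be one of the barycentric coordinates of $A_i$, so that $\theta_i=1$ if the first level is empty. Put
\[P_i=\{(v_i,w_i):\ v_i\in A_i,\ w_i\in\theta_i(v_i)B_i\}.\]
This is a simplex, obtained by replacing one vertex of $A_i$ with a copy of $B_i$. Call $p\in P$ a \emph{lexicographic equilibrium} if each $v_i$ maximizes $\ip{\cdot}{f_i'(p)}$ on $A_i$ and each $w_i$ maximizes $\ip{\cdot}{f_i''(p)}$ on $\theta_i(v_i)B_i$. Every zero of $f$ in $P$ is one.

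\begin{lem}\label{levels}
If all lexicographic equilibria lie in $P^\circ$, then for all small $\varepsilon>0$ the game on $P$ with field $(f_i',\varepsilon f_i'')_i$ is completely mixed. Its equilibria are then the zeros of $f$ in $P$.
\end{lem}
\begin{proof}
Otherwise, along a sequence $\varepsilon\to0$, equilibria on the boundary converge to a boundary point $p$. Each of them satisfies $\ip{w_i}{f_i''}\geq\theta_i(v_i)\ip{c}{f_i''}$ for all $c\in B_i$, and so does $p$. In the limit $v_i$ maximizes $\ip{\cdot}{f_i'(p)}$ on the projection of $P_i$, which is $A_i$. Hence $p$ is a lexicographic equilibrium, a contradiction.
\end{proof}

We first treat the exceptional formats.

\begin{thm}\label{t1}
In an exceptional format every completely mixed game has finitely many Nash equilibria.
\end{thm}
\begin{proof}
We divide the proof into five steps.
\begin{enumerate}
\item Let $n=2$. Then $\{f=0\}$ is an affine subspace, so $E$ is a point.

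\item Let $n=3$ and $d_3=1$, and write $p=(x,y,t)$. Fix $t$. The equations $f_2=0$ and $f_1=0$ confine $x$ and $y$ to affine subspaces $X$ and $Y$. The slice $E_t$ is an island of
\[Z_t=\{(x,y)\in X\times Y:\ f_3(x,y)=0\}.\]
Suppose that $E_t$ is nonempty and $\dim Y\geq1$. At each point of $E_t$ the real affine function $f_3(x,\cdot)$ is non-constant on $Y$, by Lemma \ref{island}(1). So the projection of $E_t$ is open in $X$. It is also compact, hence $X$ is a point. Thus whenever $E_t$ is nonempty, one of $X$, $Y$ is a point, $Z_t$ is an affine subspace, and $E_t$ is a point. Lemma \ref{island}(2) with $\ell=t$ shows that $E$ is finite.

\item In the two remaining formats $d_1=d_2+\dots+d_n$. Put $q=(p_2,\dots,p_n)$ and $F(q)=f_1(q)$. The equations $f_2=\dots=f_n=0$ are a square linear system for $p_1$, with coefficients depending on $q$. By Lemma \ref{island}(1) it is nonsingular at each point of $E$, and so it has a continuous solution for nearby $q$. Therefore $p\mapsto q$ maps $E$ bijectively onto an island $Y$ of $\{F=0\}$. We show that $Y$ is finite.

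\item Let $d=(3,1,1,1)$. Write $q=(a,b,c)$ and $F=N(a)(1,b,c,bc)^{T}$, where $N$ is a $3\times4$ matrix with entries affine in $a$. If $N$ had rank less than $3$ over $\R(a)$, there would be a vector $\lambda(a)$ of coprime polynomials with $\lambda^TN=0$. Such a vector has no zero, contrary to Lemma \ref{basic}(3). Hence $N(a)$ has rank $3$ for all but finitely many $a$, and for these $a$ the slice $Y_a$ has at most one point.

Every slice $Y_a$ is an island on which $b$ is injective, by Lemma \ref{island}(1). By Lemma \ref{island}(2) every slice is finite. A second application, with $\ell=a$, shows that $Y$ is finite.

\item Let $d=(4,2,2)$. Write $q=(y,z)\in\R^2\times\R^2$ and $F=N(y)(1,z_1,z_2)^T$, where $N$ is a $4\times3$ matrix with entries affine in $y$. By Lemma \ref{island}(1), each of $y$ and $z$ is injective on $Y$, and the last two columns of $N$ are independent on $Y$. Let $\Lambda(y)\in\R^4$ be the vector of signed maximal minors of $N$. It has degree at most $3$, vanishes on $Y$, and satisfies $\Lambda^TN=0$.

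If $\Lambda\equiv0$, then near each point of $Y$ we can solve $F=0$ for $z$ continuously in $y$. The projection of $Y$ to the $y$-plane would be open, compact and nonempty, which is impossible. So we may write $\Lambda=h\lambda$, where $h$ is the greatest common divisor of the entries. Then $\ip{\lambda}{F}\equiv0$. Also $\lambda$ has finitely many zeros, since its entries are coprime polynomials in two variables.

Suppose $\deg h\leq1$. Apart from finitely many points, $Y$ lies in the island $Y\cap\{h=0\}$. If this island is nonempty, $y$ maps it injectively into a line, so it is finite by Lemma \ref{island}(2).

Suppose $\deg h\geq2$. Then $\lambda$ is affine. By Lemma \ref{basic}(3) it has a zero, which we take as the origin of the $y$-plane. Thus $\lambda=y_1\lambda_1+y_2\lambda_2$, where $\lambda_1,\lambda_2$ are independent because the zeros are finite in number. From $y_1\ip{\lambda_1}{F}+y_2\ip{\lambda_2}{F}\equiv0$ we get
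\[\ip{\lambda_1}{F}=y_2\,k(z),\qquad\ip{\lambda_2}{F}=-y_1\,k(z)\]
for an affine function $k$. Lemma \ref{basic}(3), applied to the constant $\lambda_1$, gives $k\not\equiv0$. Apart from at most one point, $Y$ lies in the island $Y\cap\{k=0\}$. As before, with $z$ in place of $y$, this island is finite.\qedhere
\end{enumerate}
\end{proof}

An equilibrium is \emph{essential} if each of its neighborhoods contains an equilibrium of every game with sufficiently close payoffs. The next theorem shows that the list in Theorem \ref{t1} is complete.

\begin{thm}\label{t2}
In every balanced format which is not exceptional there is a completely mixed game $G$, with real algebraic payoffs, whose set of Nash equilibria is homeomorphic to a circle. With at most one exception, each equilibrium of $G$ is the limit of the unique equilibria of a sequence of games converging to $G$. In particular, $G$ has no essential equilibrium.
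\end{thm}
\begin{proof}
The plan is to reduce the equilibrium conditions to an equation in the plane. Let $W_0$, $W_1$ be rational functions of $z=(a,b)$ over $\mathbb{Q}$, regular at $0$, with $W_0=|z|^2+O(|z|^3)$ and $W_1(0)=1$. For $\mu=(r,\rho,\tau)\in\R\times\R\times\R^2$ put
\[z_0=(-r,0),\qquad W=W_0-\rho W_1,\qquad H=(H_1,H_2)=W(z)(z-z_0)-\tau.\]
Consider a family of games $G_\mu$ on fixed simplices with rational vertices and with $0\in P^\circ$. Suppose that the fields $f_\mu$ are polynomial in $\mu$ with real algebraic coefficients, and that two of the coordinates are $a$ and $b$. We call the family a \emph{model} if, for some such $W_0$ and $W_1$, the following hold.
\begin{itemize}
\item[(M1)] The origin is the only equilibrium of $G_0$.
\item[(M2)] There are a closed disc $D$ about $0$ and a continuous map $\iota(\rho,z)$, with $\iota(0,0)=0$ and with $z$ as its $(a,b)$-coordinates, such that the zeros of $f_\mu$ with $z\in D$ are the points $\iota(\rho,z)$ with $H(z)=0$.
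\end{itemize}

\begin{enumerate}
\item We define fields for the eight types of Lemma \ref{formats}. The first-level coordinates form two vectors $x$ and $y$ of equal dimension. All other coordinates are on the second level. In each case we specify functions $\varphi_x$, $\varphi_y$ and put
\begin{equation}\label{pair}
f^x=y-\varphi_y,\qquad f^y=\varphi_x-x.
\end{equation}
This pairing is a form of matching pennies\footnote{The use of auxiliary players or strategies to compute with the strategies of others is well known. See \cite{bub}, \cite{dat} and \cite{vv}. Here it has to be done within a prescribed format and without creating equilibria on the boundary.}. Let $\Sigma$ be the set on which $x=\varphi_x$ and $y=\varphi_y$, with $z$ near $0$.

\begin{enumerate}
\item Type $(1,1,1,1)$, with players $x$; $y$; $a$; $b$. Let
\[\varphi_x=a+b-abx,\qquad\varphi_y=a-b+aby.\]
On $\Sigma$ we have $x=(a+b)/(1+ab)$ and $y=(a-b)/(1-ab)$. Take $W_0=(a^2+b^2-2a^2b^2)/(1-a^2b^2)$ and $W_1=1$. Then on $\Sigma$
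\begin{align*}
W_0&=a(x+y)-xy,& aW_0&=2a-x-y+axy,\\
W_0&=b(x-y)+xy,& bW_0&=2b-x+y-bxy.
\end{align*}
Put $f^b=H_1$, written by means of the first line, and $f^a=-H_2$, written by means of the second.

\item Type $(2,2,2)$, with players $x$; $y$; $z$, regarded as complex numbers. With $c=e^{i\pi/3}$ let
\[\varphi_x=z+c\bar z\bar x,\qquad\varphi_y=z+\bar c\bar z\bar y.\]
Take $W_1=1/(1-|z|^2)$ and $W_0=(|z|^2+z^3+\bar z^3)W_1^2$. On $\Sigma$ we have $x=(z+c\bar z^2)W_1$ and $y=(z+\bar c\bar z^2)W_1$. Since $c+\bar c=1$, there
\begin{gather*}
\bar c\,x\bar y=W_0-c(W_1-1),\\
\frac{cy-\bar cx}{c-\bar c}=zW_1,\qquad\bar x\bar y-\frac{x-y}{c-\bar c}=zW_0.
\end{gather*}
The first identity determines both real numbers $W_0$ and $W_1$. Hence $H$ agrees on $\Sigma$ with a function which is real affine in $x$ and in $y$ and does not involve $z$. Let $f^z$ be its negative.

\item Type $(3,2,2)$, with players $(x_1,x_2,s)$; $(y_1,y_2)$; $(a,b)$. Let
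\[\varphi_x=(a,\ ax_1),\qquad\varphi_y=(a+ay_1+by_2-\rho,\ b).\]
Take $W_1=1/(1-a)$ and $W_0=|z|^2W_1$. On $\Sigma$ we have $x=(a,a^2)$ and $y=(a+W,b)$. Put
\begin{gather*}
f^a=x_2-x_1y_1-r(y_1-x_1)+\tau_1,\\
f^s=by_1-ay_2-\tau_2,\qquad f^b=-s.
\end{gather*}
On $\Sigma$ we have $f^a=-H_1$ and $f^s=H_2$.

\item Type $(5,3,2)$, with players $(x_1,x_2,x_3,s_1,s_2)$; $(y_1,y_2,y_3)$; $(a,b)$. Take $W_0=|z|^2$, $W_1=1$ and
\begin{gather*}
\varphi_x=0,\qquad\varphi_y=(a,\ b,\ ay_1+by_2-\rho),\\
f^s=y_3(z-z_0)-\tau,\qquad f^z=-s.
\end{gather*}
On $\Sigma$ we have $y_3=W$ and $f^s=H$.

\item Type $(4,2,1,1)$, with players $(x_1,x_2,s_1,s_2)$; $(y_1,y_2)$; $a$; $b$. For type $(4,1,1,1,1)$ give $y_1$ and $y_2$ to separate players. Take $W_0=|z|^2$, $W_1=1$ and
\begin{gather*}
\varphi_x=0,\qquad\varphi_y=(a+b,\ (a+b)y_1-2ab-\rho),\\
f^s=y_2(z-z_0)-\tau,\qquad f^z=-s.
\end{gather*}
On $\Sigma$ we have $y_2=W$ and $f^s=H$.

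\item Type $(2,1,1,1)$, with players $(u_1,u_2)$; $s$; $a$; $b$. For type $(1,1,1,1,1)$ give $u_1$ and $u_2$ to separate players. Here the first-level coordinates are $x=a$ and $y=b$. Let
\begin{gather*}
\varphi_x=u_1-s,\qquad\varphi_y=u_2,\qquad f^s=au_1+bu_2-u_1+a-\rho,\\
f^{u_1}=-sb+\tau_2,\qquad f^{u_2}=s(a+r)-\tau_1.
\end{gather*}
Take $W_0$, $W_1$ as in (c). On $\Sigma$ we have $f^s=|z|^2-\rho-(1-a)s$. It vanishes exactly when $s=W$, and then $f^u=(-H_2,H_1)$.
\end{enumerate}
In every case the components of a player do not involve that player's coordinates, and are affine in those of each other player. So they are fields of games, and the formulas give (M2).

\item We choose the simplices so that (M1) holds. Let $\mu=0$, and take any rational simplices $A_i$ with $0$ in their interiors. The map $\varphi=(\varphi_x,\varphi_y)$ vanishes when all second-level coordinates do. We can therefore take rational $B_i$ so small that $\varphi$ maps $\prod_i(A_i\times B_i)$ into the interior of $\prod_iA_i$. In (a)--(e) we also require that $z$ stays in a disc on which the above formulas are valid and $W_0>0$ off the origin. In (f) we take the interval of $s$ so short that $(s,0)$ is always interior to the range of $u$.

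Let $p$ be a lexicographic equilibrium. By (\ref{pair}),
\[\ip{x-\varphi_x}{f^x}+\ip{y-\varphi_y}{f^y}=0.\]
By (\ref{star}) the contribution of each player to this sum is non-negative, so $f^x=f^y=0$. Thus $p\in\Sigma$, and each $v_i$ is interior to $A_i$. In particular $\theta_i(v_i)>0$, and (\ref{star}) applies to the second level with $c=0$.

In (a), $af^a+bf^b=0$. Hence $f^a=f^b=0$, that is, $W_0z=0$, and $z=0$.

In (b), $0\leq\ip{z}{f^z}=-W_0|z|^2$, so $z=0$.

In (c), $sbW_0\geq0$ and $-a^2W_0-sb\geq0$. The first inequality gives $sb\geq0$, so the second is an equality. Hence $f^a=f^b=0$, and $s=0$. Then $s$ is interior and $f^s=0$. So $W_0z=0$, and $z=0$.

In (d) and (e), $W_0\ip{s}{z}\geq0$ and $-\ip{s}{z}\geq0$. Hence $\ip{s}{z}=0$ and $f^s=f^z=0$, so $s=0$ and $z=0$.

In (f), $\ip{u-(s,0)}{f^u}=a(-sb)+b(sa)=0$. By (\ref{star}) with $c=(s,0)$ we get $f^u=0$, so $s=0$ or $z=0$. If $s=0$, then $s$ is interior and $0=f^s=|z|^2$. If $z=0$, then $0\leq sf^s=-s^2$. So $s=0$, $z=0$ and $u=0$.

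In all cases the second-level coordinates vanish, and then $(x,y)=\varphi=0$. By Lemma \ref{levels}, multiplying the second-level components of $f_\mu$ by a small rational $\varepsilon>0$ gives (M1). This does not change the zeros, so we have a model.

\item Suppose that a model is given. Give one new coordinate to each of two or three players, some of whom may have had no coordinate so far. Call the new coordinates $\xi_1,\dots,\xi_k$, where $k\in\{2,3\}$, and put
\[f^{\xi_j}=\xi_{j+1}\quad(j<k),\qquad f^{\xi_k}=-\xi_1.\]
This is matching pennies, or Jordan's version of it for three players \cite{jor}. Now regard all old coordinates as the first level, with the old simplices as $A_i$, and the $\xi_j$ as the second level.

At a lexicographic equilibrium for $\mu=0$ the old coordinates vanish by (M1). So each $\xi_j$ ranges over an interval with $0$ in its interior. If some $\xi_j$ were nonzero, its sign would pass round the cycle and return reversed. Hence all $\xi_j$ vanish, and Lemma \ref{levels} gives a model of the larger type. By Lemma \ref{formats} there is a model in every balanced format which is not exceptional.

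\item Take such a model. Shrink $D$ so that $\iota(0,D)\subset P^\circ$, $W_1>0$ on $D$, and the Hessian of $W_0$ is positive definite on $D$. By (M1) and compactness, the equilibria of $G_\mu$ tend to the origin as $\mu\to0$. So for all $\mu$ near $0$ the game $G_\mu$ is completely mixed, and its equilibria are the points $\iota(\rho,z)$ with $z\in D$ and $H(z)=0$.

Fix a small rational $r>0$ and put $\rho=W_0(z_0)/W_1(z_0)>0$. Then $W$ is strictly convex on $D$, negative at $0$, positive on $\partial D$, and zero at $z_0$. So $\Gamma=\{z\in D:W(z)=0\}$ is a closed convex curve around $0$ through $z_0$. For $\tau=0$ the solutions of $H=0$ in $D$ are exactly the points of $\Gamma$. Let $G=G_{(r,\rho,0)}$.

Let $z_1\in\Gamma\setminus\{z_0\}$, $e=z_1-z_0$ and $\tau=te$ with $t>0$. The equation $H=0$ says
\begin{equation}\label{ray}
z=z_0+\sigma e,\qquad\sigma\,W(z_0+\sigma e)=t.
\end{equation}
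The function $\sigma\mapsto W(z_0+\sigma e)$ is strictly convex, with zeros $0$ and $1$. So $\sigma W(z_0+\sigma e)$ is non-positive for $\sigma\leq1$ and strictly increasing for $\sigma\geq1$. For small $t$, therefore, (\ref{ray}) has exactly one solution. It satisfies $\sigma>1$, and $z\to z_1$ as $t\to0$. Two different choices of $z_1$ show that no equilibrium of $G$ is essential.\qedhere
\end{enumerate}
\end{proof}

Two examples illustrate the construction. The first is an explicit $2\times2\times2\times2$ game. The pure strategies are $x,y\in\{-1,1\}$ and $a,b\in\{-\frac13,\frac13\}$, and the payoffs are
\begin{align*}
\pi_x&=x\bigl((1-ab)y-a+b\bigr),\\
\pi_y&=y\bigl(a+b-(1+ab)x\bigr),\\
\pi_a&=-a\bigl(\tfrac{31}{16}b-x+y-bxy\bigr),\\
\pi_b&=b\bigl(\tfrac{31}{16}a-x-y+axy+\tfrac14(ax+ay-xy-\tfrac1{16})\bigr).
\end{align*}
This is case (a) with $r=\frac14$, $\rho=\frac1{16}$ and $\tau=0$. Since $|\varphi_x|,|\varphi_y|\leq\frac79$, every equilibrium lies on $\Sigma$. There $(a+\frac14)f^a+bf^b=0$, so (\ref{star}) gives $H=0$. The equilibria are therefore parametrized by the oval
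\[16(a^2+b^2)=1+31a^2b^2,\qquad|a|,|b|\leq\tfrac14.\]

The second example shows that every nonempty compact real algebraic set $V\subset\R^k$ is isomorphic to the \emph{whole} equilibrium set of a completely mixed game with three players. Datta \cite{dat} obtained real algebraic sets as the completely mixed part of an equilibrium set. We may assume that $0\in V=\{h=0\}$ with $h\geq0$. Let the players be $x$; $y$; $z$, with $z\in\R^k$, and index $x$ and $y$ by the monomials $z^\alpha$ with $1\leq|\alpha|\leq\deg h+1$. Put $\varphi_x=0$. For each $\alpha$ choose a factorization $z^\alpha=z_jz^\beta$, and put $\varphi_{y_\alpha}=z_jy_\beta$, where $y_0=1$. Let $f^z$ be $-h(z)z$ with each $z^\alpha$ replaced by $y_\alpha$.

Choose a small simplex for $z$ as in step (2). This choice depends only on $k$ and $\deg h$, so after a homothety $V$ lies in its interior. A lexicographic equilibrium has $x=0$, $y_\alpha=z^\alpha$ and $-h(z)|z|^2\geq0$, hence $z\in V$. By Lemma \ref{levels} we obtain a completely mixed game whose equilibrium set is the graph of a polynomial map over $V$.

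\section{Constructive existence of Nash equilibrium}\label{s4}

From now on we fix a format and argue constructively. Let $p_{ij}$ be the probability of the pure strategy $s_{ij}$ of player $i$, and put
\[\gamma_{ij}=\pi_i(s_{ij},p_{-i})-\pi_i(p),\qquad g_{ij}=\max(\gamma_{ij},0),\qquad R(G,p)=\sum_{i,j}g_{ij}.\]
A profile $p$ is an equilibrium of the game $G$ when $R(G,p)=0$. Nash's map \cite{nash} is
\[\psi_{ij}(p)=\frac{p_{ij}+g_{ij}}{1+\sum_kg_{ik}}.\]
We write $\psi(p)\neq p$ for $|\psi(p)-p|>0$. Under a homeomorphism of $P$ with a simplex, van Dalen's condition (Definition 1 of \cite{ta}) becomes the following.

\begin{defn}\label{lnc}
A game has \emph{locally non-constant payoff functions} if
\begin{enumerate}
\item $\psi(p)\neq p$ for every $p$ on the boundary of $P$, and
\item every inhabited open subset of $P$ contains a point $p$ with $\psi(p)\neq p$.
\end{enumerate}
\end{defn}

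The classical results of Section \ref{s3} enter in the following way. The real algebraic numbers form a real closed field $\A$ with decidable order. If a first-order sentence about ordered fields, with parameters in $\A$, is classically true in $\R$, then Tarski's algorithm \cite{tar} verifies it. This finite computation is a constructive proof that the sentence holds in $\A$. For a fixed format we use finitely many such sentences. We pass from $\A$ to real payoffs by approximation.

\begin{lem}\label{uniform}
A game $G$ has locally non-constant payoff functions if and only if $R(G,\cdot)$ has a positive lower bound on the boundary of $P$.
\end{lem}
\begin{proof}
The proof is given in Appendix \ref{a2}.
\end{proof}

Classically, then, these are exactly the completely mixed games. Van Dalen's conjecture for the given format is the statement
\begin{quote}
(VD) Every game of this format with real payoffs and locally non-constant payoff functions has a Nash equilibrium.
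\end{quote}

\begin{thm}\label{t3}
For each format which is exceptional or not balanced, \textup{(VD)} is constructively provable. For each other format, \textup{(VD)} is constructively equivalent to LLPO.
\end{thm}
\begin{proof}
The first two steps prove the first assertion, and the last two prove the second.
\begin{enumerate}
\item Let the format be exceptional or not balanced. We begin classically. By Theorem \ref{t1} and Lemma \ref{basic}(2), every completely mixed game has finitely many equilibria. A \emph{box} is a product of compact intervals of positive length.

Consider the pairs $(G,U)$ in which $G$ is completely mixed, $U$ is a box in the space containing $P$, and no equilibrium lies on $\partial U$. They form an open semialgebraic set. On it the degree of the field of $G$ on the interior of $U\cap P$ is locally constant. Call a pair \emph{good} if this degree is nonzero. The good pairs are a union of connected components, so they form an open semialgebraic set defined over $\A$. The following statements are therefore first-order sentences.
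\begin{enumerate}
\item If $G$ is completely mixed and $P\subset U$, then $(G,U)$ is good.
\item If $(G,U)$ is good, then $G$ has an equilibrium in $U$.
\item Let $(G,U)$ be good for all $G$ in a box $B$ of games, and let $\varepsilon>0$. Then there is $\delta>0$ such that for every box $B'\subset B$ of diameter less than $\delta$ there is a box $U'\subset U$ of diameter less than $\varepsilon$ with $(G,U')$ good for all $G\in B'$.
\end{enumerate}
Statement (a) follows from Lemma \ref{basic}(1), and (b) is a basic property of the degree. For (c), each $G\in B$ has finitely many equilibria, so one of those inside $U$ has nonzero local degree. A small box around it is good for $G$ and for all games near $G$. Take for $\delta$ a Lebesgue number of the resulting open cover of $B$. Hence (a)--(c) hold constructively in $\A$.

\item Let $G$ have real payoffs and locally non-constant payoff functions. By Lemma \ref{uniform}, $G$ is interior to a rational box $B_0$ all of whose algebraic games are completely mixed. Let $U_0$ be a rational box containing $P$.

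By (a), (c) and dependent choice we obtain nested rational boxes $B_k$, each with $G$ in its interior, and nested algebraic boxes $U_k$. For $k\geq1$ both have diameter less than $2^{-k}$, and $U_k$ is good for all algebraic games in $B_k$. Choose a rational game $G^k\in B_k$ and, by (b), an algebraic equilibrium $p^k\in U_k$ of $G^k$. Then $(p^k)$ is a Cauchy sequence. Its limit $p\in P$ satisfies $R(G,p)=\lim R(G^k,p^k)=0$. This proves (VD).

\item Let the format be balanced and not exceptional. In step (4) of the proof of Theorem \ref{t2}, the curve $\Gamma$ meets the line $a=0$ in algebraic points $z^\pm=(0,b^\pm)$ with $b^-<0<b^+$. For a small rational $t_0>0$ and $|t|\leq t_0$, let $G(t)$ be the game with
\[\tau=\max(t,0)(z^+-z_0)+\max(-t,0)(z^--z_0).\]
Classically these games are completely mixed. Since $\sigma>1$ in (\ref{ray}), the equilibrium has $b>b^+$ when $t>0$, and $b<b^-$ when $t<0$. Compactness gives the following first-order sentences, in which $|t|\leq t_0$ and $p\in P$.
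\begin{enumerate}
\item There is $\eta>0$ such that $R(G(t),p)\geq\eta$ whenever $p$ is on the boundary.
\item For each $\varepsilon>0$ there is $\delta>0$ such that $R(G(t),p)\geq\delta$ whenever $t>\varepsilon$ and $b<b^+$, or $t<-\varepsilon$ and $b>b^-$.
\end{enumerate}
They hold constructively in $\A$, and by continuity for real $t$ and $p$.

Now let $t$ be a real number with $|t|\leq t_0$. By (a) and Lemma \ref{uniform}, $G(t)$ has locally non-constant payoff functions. So (VD) gives an equilibrium. Its coordinate $b$ satisfies $b<b^+$ or $b>b^-$. By (b), $t\leq0$ in the first case and $t\geq0$ in the second. After scaling this applies to any real $t$, and we have LLPO.

\item Conversely, LLPO implies that a uniformly continuous real function on a compact metric space attains its infimum \cite{ish}. Nash's theorem for the given format is a first-order sentence, so it holds in $\A$. Approximating a game $G$ by rational games, we get $\inf_pR(G,p)=0$. Thus LLPO implies (VD).\qedhere
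\end{enumerate}
\end{proof}

With $n$ players and $m$ pure strategies each, the format is always balanced. It is exceptional only if $n=2$ or $(n,m)=(3,2)$. For all other $n,m\geq2$ the word ``sequentially'' cannot be deleted from the theorem of \cite{ta} without assuming LLPO. Nor can its hypothesis be replaced by the modified local non-constancy of \cite{ta}, which is weaker than Definition \ref{lnc}.

\section{Concluding Remarks}

We leave two questions open.
\begin{enumerate}
\item Theorems \ref{t1} and \ref{t2} say when the equilibrium set of a completely mixed game can have positive dimension. What is its largest possible dimension in a given format?
\item The positive half of Theorem \ref{t3} uses quantifier elimination. How fine must a partition be, in an exceptional format, if an equilibrium is to be located to a given accuracy by Sperner's lemma?
\end{enumerate}

\appendix
\section{Proof of Lemma \ref{formats}}\label{a1}

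First we show that a balanced vector is a sum of $0$--$1$ vectors with two or three ones. Let its entries be $c_1\geq c_2\geq\cdots$, with sum $S>0$. Put $k=2$ if $S$ is even and $k=3$ if $S$ is odd. Balance implies $c_k\geq1$. Subtract $1$ from the first $k$ entries. The new sum $S-k$ is even, and $2(c_1-1)\leq S-k$. If $c_{k+1}\geq1$, then
\[S-k\geq(k+1)c_{k+1}-k\geq2c_{k+1}-1,\]
so $2c_{k+1}\leq S-k$ by parity. The new vector is balanced, and induction applies.

It remains to subtract from $d$ one of the eight vectors so that a balanced vector is left. Put $\sigma=d_2+\dots+d_n-d_1\geq0$.

Let $n=3$, so that $d_3\geq2$. If $\sigma\geq2$, subtract $(2,2,2)$. The order of the entries is preserved and $\sigma$ drops by $2$. If $\sigma=1$, subtract $(3,2,2)$. If $\sigma=0$, then $d_2\geq3$ because $d\neq(4,2,2)$, and we subtract $(5,3,2)$. In the last two cases the first entry of the remainder is the sum of the others, which are non-negative.

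Let $n\geq4$. If $\sigma=1$, subtract $(2,1,1,1)$. If $\sigma=0$, then $d_2\geq2$ or $n\geq5$ because $d\neq(3,1,1,1)$, and we subtract $(4,2,1,1)$ or $(4,1,1,1,1)$ respectively. Again the first entry of the remainder is the sum of the others.

Finally let $n\geq4$ and $\sigma\geq2$. The vector $(1,1,1,1,1)$ is in the list. From any other $d$, with sum $S$, subtract $(1,1,1,1)$. We have $2(d_1-1)\leq S-4$. If $n\geq5$ we also need $2d_5\leq S-4$. This follows from $S\geq5d_5$ when $d_5\geq2$, and from $S\geq6$ when $d_5=1$.\qed

\section{Proof of Lemma \ref{uniform}}\label{a2}

We have $|\psi_{ij}-p_{ij}|\leq R$. Since $\sum_jp_{ij}\gamma_{ij}=0$, we also have
\[\sum_j\gamma_{ij}(\psi_{ij}-p_{ij})=\frac{\sum_jg_{ij}^2}{1+\sum_jg_{ij}}.\]
Hence $\psi(p)\neq p$ if and only if $R(G,p)>0$.

Suppose that $R$ has a positive lower bound on the boundary. Then (1) of Definition \ref{lnc} holds, and $f(p)\neq0$ at a boundary point $p$. An inhabited open subset of $P$ contains a box lying in $P^\circ$. Since $f$ is affine in each coordinate, $f(p)$ is a linear combination of the values of $f$ at the vertices of this box. So $f(q)\neq0$ at some vertex $q$. As $q$ is interior, some player can gain there, and $R(G,q)>0$. This proves (2).

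For the converse, scale the payoffs into $[-1,1]$ and let $K$ be the cube of such games. Let $Q$ be a facet of $P$, and put $M(G)=\inf_{p\in Q}R(G,p)$. We must show that $M(G)>0$ if $R(G,p)>0$ for each $p\in Q$.

Classically, semialgebraic choice gives a semialgebraic map $\sigma:K\to Q$ with $R(G,\sigma(G))=M(G)$. A semialgebraic map on a closed set is continuous off a closed semialgebraic subset of smaller dimension. So there are closed semialgebraic sets
\[\emptyset=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_k=K\]
such that the restriction of $\sigma$ to each $S_j\setminus S_{j-1}$ is continuous. By the semialgebraic Tietze theorem, followed by projection onto $Q$, this restriction extends to a continuous semialgebraic map $\sigma_j:K\setminus S_{j-1}\to Q$. For these facts see \cite{bcr}. All these objects can be defined over $\A$.

Let $\delta_j$ be the distance to $S_j$, and put $\delta_0=1$. Compactness gives the following first-order statement for $j=1,\dots,k$.
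\begin{quote}
For each $\eta>0$, $\sigma_j$ is uniformly continuous on $\{\delta_{j-1}>\eta\}$. For all $\eta,\varepsilon>0$ there is $\theta>0$ such that $\delta_{j-1}(G)>\eta$ and $\delta_j(G)<\theta$ imply $R(G,\sigma_j(G))\leq M(G)+\varepsilon$.
\end{quote}
It holds constructively in $\A$. The functions $R$, $M$ and $\delta_j$ are Lipschitz. So by continuity $\sigma_j$ extends to real games with $\delta_{j-1}>0$, and the statement remains true for them.

Now let $R(G,p)>0$ for each $p\in Q$, and suppose that $\delta_{j-1}(G)>\eta>0$. Choose a rational $\varepsilon>0$ with $R(G,\sigma_j(G))>2\varepsilon$, and take the corresponding $\theta$. Either $\delta_j(G)<\theta$, and then $M(G)\geq\varepsilon$, or $\delta_j(G)>0$, and we pass to the next $j$. Since $\delta_0=1$ and $\delta_k=0$, the first alternative occurs within $k$ steps.\qed

\end{document}
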